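# Amplification without repetition: randomized Euclidean mirror descent with few exact function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a convex function given unbiased stochastic subgradients of Euclidean norm at most $M$, a starting point within a known distance $R$ of a solution, and access to exact function values. For every $\eta>0$ we construct a method that reaches accuracy $\varepsilon$ with probability $1-\sigma$ using $(1+\eta)M^2R^2/\varepsilon^2+O_\eta(\ln^{15}(2/\sigma))$ subgradients and $O_\eta(\ln^{15}(2/\sigma))$ values. The number of values depends on neither $\varepsilon$ nor the dimension. The leading term does not depend on $\sigma$, and in high dimension its constant is optimal even for exact subgradients. In the total number of calls, the exponent 15 cannot be replaced by any number below 3.

**Keywords:** mirror descent, randomization, large deviations, amplification, functional constraints, lower complexity bounds.

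## 1. Introduction

Anikin, Gasnikov and Gornov [1] study randomized mirror descent for problems in which an unbiased estimate of a subgradient is much cheaper than an exact computation. Put $K=MR/\varepsilon$. In the Euclidean case, $K^2$ iterations give accuracy $\varepsilon$ in expectation [2, 3]. Two ways of reaching confidence $1-\sigma$ are described in [1]. One can lengthen the trajectory and apply a martingale inequality. Or one can *amplify*: run $\log_2(1/\sigma)$ independent trajectories, evaluate the function exactly at their outputs, and keep the best. Both ways cost $O(K^2\ln(1/\sigma))$ subgradients.

Later work extended such estimates to heavy-tailed noise [4], improved them when the noise is spread over many directions [5], and studied the optimal failure exponent of methods that see only stochastic subgradients [6]. For those methods the factor $\ln(1/\sigma)$ is unavoidable in the worst case. In the setting of [1], however, the randomness is introduced by the user, who can occasionally afford an exact function value. The question is how much a few such values are worth.

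We show that, for bounded stochastic subgradients in Euclidean space, they remove the factor entirely. It is enough to use
$$(1+\eta)K^2+O_\eta\big(\ln^{15}(2/\sigma)\big)\ \text{subgradients}\quad\text{and}\quad O_\eta\big(\ln^{15}(2/\sigma)\big)\ \text{values}.$$
No smoothness is assumed. For fixed $\sigma$ and $\varepsilon\to0$, a bounded number of exact values therefore makes the stochastic oracle as efficient, in the high-dimensional worst case and up to the factor $1+\eta$, as an exact first-order oracle. We know of no earlier result that removes the factor $\ln(1/\sigma)$ for nonsmooth problems with a number of values independent of the accuracy and the dimension.

The method rests on three observations.

- It suffices to suppress the noise along directions that join nearly optimal points.
- Suitable pairs of points can be found with a small fraction of the budget, because they need only be optimal to within $\varepsilon\cdot\mathrm{polylog}(1/\sigma)$.
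- If these points are mixed into every query point, the derivatives along the pairs are also at most $\varepsilon\cdot\mathrm{polylog}(1/\sigma)$. Such small quantities can be estimated from very rare exact finite differences.

Several ingredients come from elsewhere. Amplification without slowdown was studied for combinatorial problems, by different means, in [7]. Treating a few dominant directions exactly and the rest by sampling is the idea behind Hutch++ [8]. Spanning a set by calls to linear optimization resembles the construction in [9]. We also use queries at running averages [10, 11], finite differences on a cube [12], and a quadratic correction of the loss of the kind used in [13].

The paper is organized as follows. Section 2 describes the method and proves the main estimate. Section 3 treats functional constraints, for which the amplification of [1] does not work directly, at the cost of an extra logarithm of $K$. Section 4 gives examples showing what cannot be improved. All results concern the number of oracle calls. We do not claim that the iterations preserve sparsity, and we do not treat non-Euclidean prox-structures.

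## 2. Randomized mirror descent with exact function values

Consider the convex problem
$$f(x)\to\min_{x\in Q},\tag{1}$$
where $Q\subseteq\mathbb R^n$ is closed and convex. All norms are Euclidean. We are given $x^1\in Q$ and $R$ such that $\|x^1-x_*\|\le R$ for some solution $x_*$. Put $f_*=f(x_*)$. To solve (1) means to return $\hat x\in Q$ with $f(\hat x)-f_*\le\varepsilon$ with probability at least $1-\sigma$.

Let $\nabla f$ be a measurable selection of subgradients of $f$ on $Q$. At any $x\in Q$ we may request either the value $f(x)$ or a random vector $g$ satisfying the following conditions, with $M$ known.

1. The conditional expectation of $g$, given the past and the query, is $\nabla f(x)$.
2. $\|g\|\le M$ almost surely.

**Theorem 1.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. Under conditions 1 and 2, for all $n$, $\varepsilon>0$ and $\sigma\in(0,1)$, problem (1) can be solved with at most*
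$$(1+\eta)\frac{M^2R^2}{\varepsilon^2}+C_\eta\ln^{15}\frac2\sigma$$
*stochastic subgradients and at most $C_\eta\ln^{15}(2/\sigma)$ exact values.*

Rescale so that $M=R=1$, and intersect $Q$ with the unit ball centered at $x^1$. Then $\operatorname{diam}Q\le2$. We take $\eta\le1/100$ and prove the theorem with $1+O(\eta)$ in place of $1+\eta$, which is equivalent.

### Parameters and a martingale inequality

Put
$$L=\ln(7/\sigma),\qquad k=\lceil L/\eta^2\rceil,\qquad \alpha=k^{-1/2}\le\eta,\qquad m=5k^3 .$$
The method makes $T$ main iterations, where $T$ is a multiple of $k$. With an absolute constant $C_0\ge1$ chosen below, set
$$\delta=\frac{C_0k^{5/2}}{\sqrt{\eta T}},\qquad \Theta=15\,\delta k^{5/2},\qquad \omega=\frac{\eta\sqrt T}{\Theta},\qquad \kappa=\eta\alpha,$$
$$b=\frac{12\,\Theta}{\eta\kappa},\qquad \pi=kmb^2,\qquad \tau=\frac1{\sqrt T},\qquad \lambda=\frac{\eta k}{\sqrt T}.$$
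We have $b\sqrt T=180\,C_0k^{11/2}\eta^{-5/2}\ge1$. Hence
$$T_0:=\pi T=O(k^{15}\eta^{-5})$$
does not depend on $T$. We require $T\ge T_0$. Then $\pi\le1$, $\delta\le1$, $\lambda\le\eta/4$, $4L\le\eta T$ and $\sqrt T\ge4$.

We use the following standard inequality. Let $(X_t)$ be an adapted sequence, and let $\mathbb E_t$ denote expectation conditional on everything before step $t$. If $|X_t|\le1/(2\lambda)$, then with probability at least $1-e^{-L}$, simultaneously for all $t$,
$$\sum_{s\le t}(\mathbb E_sX_s-X_s)\le\lambda\sum_{s\le t}X_s^2+\frac L\lambda .\tag{2}$$
Indeed, $e^{x-x^2}\le1+x$ for $|x|\le1/2$. So the exponential of $\sum_{s\le t}[\lambda(\mathbb E_sX_s-X_s)-\lambda^2X_s^2]$ is a supermartingale, and (2) follows from the maximal inequality.

This argument works for any $\lambda>0$. If $0\le X_t\le W$, apply it to $-X_t$ with $1/(2W)$ in place of $\lambda$. With the same probability, for all $t$,
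$$\sum_{s\le t}X_s\le2\sum_{s\le t}\mathbb E_sX_s+4WL.\tag{3}$$

### Pairs of nearly optimal points

For $\|u\|\le1$, let $p(u)\in Q$ be the output of an *auxiliary run* of the ordinary projected stochastic subgradient method on the function $f(x)-\delta\langle u,x\rangle$. Call the run *successful* if its error is at most $\alpha\delta$.

By the usual large deviation estimate [1, 3], $T'$ steps give error $O(\sqrt{L'/T'})$ with probability at least $1-e^{-L'}$, for any $L'\ge1$. Take $L'=L+\ln(13k^3)=O(k)$. Then $O(k^2/\delta^2)$ subgradients make a run successful with probability at least $1-e^{-L}/(13k^3)$.

We will make at most $13k^3$ runs. They are all successful with probability at least $1-e^{-L}$. Together they use $O(k^5/\delta^2)$ subgradients, and we choose $C_0$ so that this is at most $\eta T$.

First compute $p_0=p(0)$, and put $h=x_*-p_0$. The vector $h$ is used only in the analysis. For a given $u$, compute
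$$p=p(u),\qquad q=p(-u),\qquad d=p-q,\qquad s=\langle u,d\rangle .$$
If these runs are successful, then
$$|\langle u,h\rangle|\le s+4\alpha,\qquad f(p)+f(q)-2f_*\le\delta(s+2\alpha).\tag{4}$$
To see this, let $x,x'\in\{x_*,p_0\}$. Both points have value at most $f_*+\alpha\delta$, while $f(p),f(q)\ge f_*$. Comparing $p$ with $x$ gives $\langle u,x-p\rangle\le2\alpha$. Comparing $q$ with $x'$ gives $\langle u,q-x'\rangle\le2\alpha$. Their sum gives the first inequality in (4). For the second, compare both $p$ and $q$ with $x_*$ and add.

The method stores a growing list of pairs $(p_j,q_j)$, together with the matrix
$$D=\Big(I+\sum_jd_jd_j^{T}\Big)^{-1},\qquad d_j=p_j-q_j .$$
Initially the list is empty and $D=I$. A *correction along a unit vector $u$* is the following loop.

> Compute the pair $(p,q)$ for the vector $Du$, and let $s=\langle Du,p-q\rangle$. If $s\le\alpha$, stop. Otherwise store the pair, update $D$, and repeat.

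The main iterations are divided into $k$ blocks of length $T/k$. Iteration $t$ receives a stochastic subgradient $g_t$. After each block we form the matrix
$$\Sigma=\frac kT\sum_{t\in\text{block}}g_tg_t^T,\qquad \operatorname{tr}\Sigma\le1,$$
choose an orthonormal eigenbasis, and make a correction along each eigenvector whose eigenvalue exceeds $1/k$. There are at most $k$ such eigenvectors. Denote by $D_t$ and $m_t$ the matrix and the number of stored pairs during iteration $t$.

**Lemma 1.** *At most $m$ pairs are stored, and at most $13k^3$ auxiliary runs are made. As long as the runs are successful,*
$$\sum_j\big(f(p_j)+f(q_j)-2f_*\big)\le\Theta.\tag{5}$$
*If all runs are successful, then also*
$$\sum_{t\le T}\langle D_tg_t,h\rangle^2\le\frac{62\,T}{k}.\tag{6}$$

*Proof.* By the Sherman–Morrison formula, storing a pair during the correction along $u$ decreases $\langle u,Du\rangle$ by
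$$\frac{s^2}{1+\langle d,Dd\rangle}\ge\frac{s^2}5 .$$
So the pairs stored in one correction satisfy $\sum s^2\le5$. Each has $s>\alpha$. Hence there are at most $5k$ of them, and $\sum s\le5\sqrt k$.

There are at most $k^2$ corrections. This gives at most $m$ pairs and at most $1+2(m+k^2)\le13k^3$ runs. By (4), a stored pair contributes at most $3\delta s$ to the sum in (5), which proves (5).

Now fix a block. Let $D$ be the matrix used in it, let $D'$ be the matrix after all its corrections, and put $\Delta=\langle h,(D-D')h\rangle$. Let $u$ be one of the corrected eigenvectors, and let $D''$ be the matrix at the end of its correction. By (4), $|\langle u,D''h\rangle|\le5\alpha$. Since $0\preceq D-D''\preceq D-D'\preceq I$,
$$\|(D-D'')h\|^2\le\langle h,(D-D'')h\rangle\le\Delta .$$
Therefore $\langle u,Dh\rangle^2\le50/k+2\Delta$. The other eigenvalues of $\Sigma$ are at most $1/k$, and $\|Dh\|\le2$. Thus
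$$\langle Dh,\Sigma Dh\rangle\le\frac{54}k+2\Delta .$$
The quantities $\Delta$ of successive blocks telescope, and their sum is at most $\|h\|^2\le4$. Summing over the $k$ blocks gives (6). $\square$

### The main iterations

The method maintains points $y_t\in Q$, starting from $y_1=x^1$. For $\xi\in[-\tfrac12,\tfrac12]^m$ define
$$\bar y_t=\frac1t\sum_{s\le t}y_s,\qquad A_t=t+2\omega m_t,$$
$$x_t(\xi)=\frac1{A_t}\Big(t\bar y_t+\omega\sum_{j\le m_t}\big[(1+\xi_j)p_j+(1-\xi_j)q_j\big]\Big)\in Q.\tag{7}$$
Let $\xi^{j,\pm}$ denote $\xi$ with its $j$-th coordinate replaced by $\pm\frac12$. Iteration $t$ consists of four steps, all with fresh independent random choices.

1. Draw $\xi$ uniformly from the cube. Request a stochastic subgradient $g_t$ at $x_t(\xi)$, and put $r_t=D_tg_t$.
2. With probability $\eta$, request a stochastic subgradient $g_t'$ at $\bar y_t$ and put $v_t=\alpha g_t'$. Otherwise put $v_t=0$.
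3. With probability $\pi$, draw $j$ uniformly from $\{1,\dots,m\}$. If $j\le m_t$, compute two exact values and put
$$e_j=\frac{A_t}{\omega}\Big(f\big(x_t(\xi^{j,+})\big)-f\big(x_t(\xi^{j,-})\big)\Big),\qquad w_t=\frac m\pi\,e_j\,D_td_j .$$
In all other cases put $w_t=0$.
4. With $\hat g_t=r_t+v_t+w_t$, set
$$y_{t+1}=\operatorname{Proj}_Q\Big(y_t-\tau\big(\hat g_t+2\lambda\langle r_t,y_t-p_0\rangle\,r_t\big)\Big).\tag{8}$$

The output is $\hat x=x_T(0)$.

We first compute the mean of $\hat g_t$. Write $\mathbb E_\xi$ for the average over the cube with everything else fixed, and put $a_t=\mathbb E_\xi\nabla f(x_t(\xi))$. Since $\partial x_t/\partial\xi_j=(\omega/A_t)d_j$, integration along a segment gives
$$e_j=\int_{-1/2}^{1/2}\langle\nabla f(x_t(\xi)),d_j\rangle\,d\xi_j .\tag{9}$$
Consequently
$$\mathbb E_tw_t=D_t\sum_{j\le m_t}d_jd_j^Ta_t=(I-D_t)a_t .$$
So the finite differences restore, on average, exactly the part of the subgradient that $D_t$ removes, and
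$$\mathbb E_t\hat g_t=a_t+\kappa\nabla f(\bar y_t).$$
Define
$$z_t=y_t-x_*,\qquad S_t=\sum_{s\le t}\langle a_s+\kappa\nabla f(\bar y_s),z_s\rangle .$$
The quantity $S_t$ is determined before iteration $t$ begins, and $|S_t-S_{t-1}|\le4$.

**Lemma 2.** *If the auxiliary runs preceding iteration $t$ are successful, then*
$$A_t\big(\mathbb E_\xi f(x_t(\xi))-f_*\big)+\kappa\,t\big(f(\bar y_t)-f_*\big)\le S_t+\eta\sqrt T.\tag{10}$$

*Proof.* Fix $\xi$, write $x_s=x_s(\xi)$, and put $\Psi_s=A_s(f(x_s)-f_*)$. For $s\ge2$ we have $A_sx_s=(A_s-1)x'+y_s$, where $x'$ is the weighted mean of $x_{s-1}$ and the points stored between iterations $s-1$ and $s$. By convexity,
$$(A_s-1)\big(f(x_s)-f(x')\big)\le\langle\nabla f(x_s),y_s-x_s\rangle,\qquad f(x_s)-f_*\le\langle\nabla f(x_s),x_s-x_*\rangle .$$
Add these inequalities and apply Jensen's inequality to $f(x')$:
$$\Psi_s\le\Psi_{s-1}+\langle\nabla f(x_s),z_s\rangle+\omega\sum_{m_{s-1}<j\le m_s}\big[(1+\xi_j)(f(p_j)-f_*)+(1-\xi_j)(f(q_j)-f_*)\big].$$
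Also $\Psi_1\le\langle\nabla f(x_1),z_1\rangle$. Sum over $s\le t$, average over $\xi$, and use (5):
$$A_t\big(\mathbb E_\xi f(x_t(\xi))-f_*\big)\le\sum_{s\le t}\langle a_s,z_s\rangle+\omega\Theta .$$
The same argument without stored points gives
$$t\big(f(\bar y_t)-f_*\big)\le\sum_{s\le t}\langle\nabla f(\bar y_s),z_s\rangle .$$
Multiply this by $\kappa$, add it to the previous inequality, and recall that $\omega\Theta=\eta\sqrt T$. $\square$

The next lemma explains why step 3 can be so rare. It bounds the derivatives along the stored pairs at every possible query point, and not merely on average.

**Lemma 3.** *Suppose that the auxiliary runs preceding iteration $t$ are successful and that $S_t\le3\sqrt T$. Then, for every $\xi$ in the cube,*
$$\sum_{j\le m_t}\big|\langle\nabla f(x_t(\xi)),d_j\rangle\big|\le b.\tag{11}$$
*Moreover, $\|w_t\|\le W:=1/(kb)$ and $\mathbb E_t\|w_t\|\le b$.*

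*Proof.* The first term in (10) is nonnegative, so $t(f(\bar y_t)-f_*)\le4\sqrt T/\kappa$. Let $x=x_t(\xi)$ and $a=\nabla f(x)$. The function
$$\ell(y)=f(y)-f_*+\langle a,x-y\rangle$$
satisfies $\ell(y)\ge f(x)-f_*\ge0$ on $Q$.

Sum the values of $\ell$ at the points $\bar y_t,p_j,q_j$ with the weights $t$, $\omega(1+\xi_j)$, $\omega(1-\xi_j)$ from (7). The linear terms cancel, because $x$ is the weighted mean of these points. Since $\frac12\le1\pm\xi_j\le\frac32$, inequality (5) gives
$$\frac\omega2\sum_j\big(\ell(p_j)+\ell(q_j)\big)\le\frac{4\sqrt T}\kappa+\frac32\,\omega\Theta .$$
Furthermore,
$$|\langle a,d_j\rangle|=|\ell(q_j)-\ell(p_j)+f(p_j)-f(q_j)|\le\ell(p_j)+\ell(q_j)+\big(f(p_j)+f(q_j)-2f_*\big).$$
Hence the left side of (11) is at most
$$\frac{8\sqrt T}{\kappa\omega}+4\Theta=\frac{8\Theta}{\eta\kappa}+4\Theta\le b .$$

By (9) and (11), we have $|e_j|\le b$ and $\sum_j\mathbb E_\xi|e_j|\le b$. Also $\|D_td_j\|^2\le\langle d_j,D_td_j\rangle\le1$, because $D_t^{-1}\succeq I+d_jd_j^T$. Thus $\|w_t\|\le mb/\pi=W$ and $\mathbb E_t\|w_t\|\le b$. $\square$

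### Proof of Theorem 1

Let $\chi_t$ be the indicator of the event that the auxiliary runs preceding iteration $t$ are successful and $S_s\le3\sqrt T$ for all $s\le t$. It is determined before iteration $t$.

Apply (2) to the three sequences
$$\chi_t\langle r_t,z_t\rangle,\qquad\chi_t\langle v_t,z_t\rangle,\qquad\chi_t\langle w_t,z_t\rangle .$$
They are bounded in absolute value by $2$, $2$ and $2W$. These bounds are at most $1/(2\lambda)$, since $\lambda\le1/4$ and $b\sqrt T\ge1$. Apply (3) to $\chi_t\|w_t\|$ and to the indicators of the two coin tosses in steps 2 and 3.

With probability at least $1-7e^{-L}=1-\sigma$, these six inequalities hold and all auxiliary runs are successful. We work on this event and show by induction that $\chi_t=1$ for all $t\le T$. Clearly $\chi_1=1$.

Suppose $\chi_t=1$. In what follows, sums run over $s\le t$. By (3) and Lemma 3,
$$\sum\|w_s\|^2\le W(2Tb+4WL)=\frac{2T}k+\frac{4L}{k^2b^2}\le\frac{6T}k,\qquad \sum\|v_s\|^2\le\frac Tk.\tag{12}$$
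Note that $\lambda T/k=\eta\sqrt T$ and $L/\lambda\le\eta\sqrt T$. Adding the three instances of (2), and using (12) and $\|z_s\|\le2$, we obtain
$$S_t\le\sum\langle\hat g_s,z_s\rangle+\lambda\sum\langle r_s,z_s\rangle^2+31\eta\sqrt T.\tag{13}$$

Let $\beta_s$ be the length of the step in (8) before projection. Then $\beta_s\le\tau(1+\alpha+\|w_s\|+4\lambda)$. By Minkowski's inequality and (12),
$$\Big(\sum\beta_s^2\Big)^{1/2}\le1+\alpha+\sqrt6\,\alpha+\eta\le1+5\eta .$$
We have $y_s-p_0=z_s+h$ and
$$2\langle r_s,z_s+h\rangle\langle r_s,z_s\rangle\ge\langle r_s,z_s\rangle^2-\langle r_s,h\rangle^2 .$$
Since projection does not increase the distance to $x_*$, the update (8) gives
$$\|z_{s+1}\|^2\le\|z_s\|^2-2\tau\Big(\langle\hat g_s,z_s\rangle+\lambda\langle r_s,z_s\rangle^2-\lambda\langle r_s,h\rangle^2\Big)+\beta_s^2 .$$
Sum these inequalities, and use $\|z_1\|\le1$ and (6):
$$\sum\langle\hat g_s,z_s\rangle+\lambda\sum\langle r_s,z_s\rangle^2\le\frac{1+(1+5\eta)^2}{2\tau}+\frac{62\lambda T}k\le(1+69\eta)\sqrt T .$$
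Together with (13), this yields
$$S_t\le(1+100\eta)\sqrt T\le2\sqrt T.\tag{14}$$
Hence $S_{t+1}\le2\sqrt T+4\le3\sqrt T$, which completes the induction.

In particular, (14) holds for $t=T$. By Jensen's inequality, Lemma 2 and $A_T\ge T$,
$$f(\hat x)-f_*\le\mathbb E_\xi f(x_T(\xi))-f_*\le\frac{1+101\eta}{\sqrt T}.$$

It remains to count the calls. On the same event, (3) shows that step 2 requests at most $2\eta T+4L\le3\eta T$ subgradients, and step 3 at most $2(2T_0+4L)\le6T_0$ values. With step 1 and the auxiliary runs, the number of subgradients is at most $(1+4\eta)T$. We halt the method, returning $x^1$, if it is about to exceed either budget. This does not affect the event considered.

Finally, take for $T$ the least multiple of $k$ that is at least $\max\{(1+101\eta)^2\varepsilon^{-2},\,T_0\}$. Since $T_0=O_\eta(\ln^{15}(2/\sigma))$, the theorem follows. $\square$

**Example 1 (finite sums).** Let $f=\frac1r\sum_{i=1}^rf_i$, where the $f_i$ are convex and have subgradients of norm at most $M$. The sums of maxima considered in [1] are of this form. A stochastic subgradient costs one call to a summand, and an exact value costs $r$ calls. Amplification uses $O((K^2+r)\ln(1/\sigma))$ calls. Theorem 1 uses
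$$(1+\eta)K^2+O_\eta\big(r\ln^{15}(2/\sigma)\big).\qquad\square$$

## 3. Problems with functional constraints

Consider the problem
$$f(x)\to\min_{\varphi(x)\le0,\ x\in Q},\tag{15}$$
where $f$ and $\varphi$ are convex, and each has exact values and stochastic subgradients satisfying conditions 1 and 2. Let $x_*$ be a solution with $\|x^1-x_*\|\le R$, and put $f_*=f(x_*)$. No Slater condition is assumed.

The method of [1] for (15) uses $O(K^2\ln(1/\sigma))$ subgradients and equally many exact values of $\varphi$. Combining Theorem 1 with the usual bisection on the multiplier gives the following.

**Theorem 2.** *Let $K=MR/\varepsilon\ge1$ and $J=\lceil\log_2K\rceil+5$. Under the assumptions above, with probability at least $1-\sigma$ one can find $\hat x\in Q$ with $f(\hat x)-f_*\le\varepsilon$ and $\varphi(\hat x)\le\varepsilon$, using*
$$O\big(JK^2+J\ln^{15}(2J/\sigma)\big)$$
*stochastic subgradients and $O\big(J\ln^{15}(2J/\sigma)\big)$ exact values.*

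*Proof.* Normalize as in Section 2. For $\mu\in[0,1]$ put $F_\mu=(1-\mu)f+\mu\varphi$. A stochastic subgradient of $F_\mu$ is obtained by querying $\varphi$ with probability $\mu$ and $f$ otherwise. Let $x_\mu$ be the output of Theorem 1 for $F_\mu$, with accuracy $\varepsilon/2$ and failure probability $\sigma/J$. We compute at most $J$ such points, so we may assume that all of them are accurate.

If $\varphi(x_0)\le\varepsilon$, return $x_0$. Otherwise note that $\varphi(x_1)\le\varepsilon/2$. Bisection then finds $\mu<\mu'\le\mu+\varepsilon/8$ with
$$\varphi(x_\mu)>\varepsilon\ge\varphi(x_{\mu'}).$$
The function $F_\mu-F_{\mu'}=(\mu'-\mu)(f-\varphi)$ varies by at most $\varepsilon/2$ on $Q$. Hence both points satisfy $F_\mu(x)-F_\mu(x_*)\le\varepsilon$.

Choose convex weights for which the mean of the two values of $\varphi$ equals $\varepsilon$. Let $\hat x$ be the corresponding mean of the two points, and $\bar f$ the mean of their values of $f$. Then $\varphi(\hat x)\le\varepsilon$ and
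$$(1-\mu)(\bar f-f_*)+\mu\big(\varepsilon-\varphi(x_*)\big)\le\varepsilon .$$
Since $\varphi(x_*)\le0$ and $\mu<1$, we get $f(\hat x)\le\bar f\le f_*+\varepsilon$. $\square$

## 4. Examples showing the limits of the estimates

Consider randomized methods that query only points of $Q$ and solve every problem (1) satisfying conditions 1 and 2, in every dimension, with at most $N$ subgradients and $V$ values.

**Theorem 3.** *Let $K\ge4$ and $\sigma\le1/16$. For such methods the following hold.*

*(a) $N+V\ge K^2-1$, even if the subgradients are exact.*

*(b) If $V+1\le K^2/256$, then $N\ge\dfrac{K^2\ln(1/\sigma)}{128\,(V+1)}$.*

*(c) If the method also works when condition 2 is weakened to $\mathbb E\|g\|^2\le M^2$, then $N\ge K^2\ln(1/\sigma)/16$, whatever $V$ is.*

*(d) For $a<3$, no family of methods achieves $N+V=O\big(K^2+\ln^a(2/\sigma)\big)$ for all $\varepsilon$ and $\sigma$.*

By (a), the leading constant in Theorem 1 is optimal. By (b), at small $\varepsilon$ at least of order $\ln(1/\sigma)$ values are needed to get $N=O(K^2)$. By (c), when only the second moment is bounded, the amplification of [1] already uses the optimal number of subgradients up to a constant factor. The next three examples prove the theorem.

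**Example 2 (maximum of orthogonal linear functions).** Part (a) is classical [2, 14], and we recall the argument. Let $Q$ be the unit ball, put $T=N+V$, and take
$$f(x)=\max_{1\le i\le T+1}\big(\langle u_i,x\rangle-i\rho\big),$$
where $u_1,\dots,u_{T+1}$ is a uniformly random orthonormal system and $\rho>0$.

If the $t$-th query satisfies $|\langle u_i,x\rangle|<\rho/2$ for all $i\ge t$, its answer depends only on $u_1,\dots,u_t$. Count the output as query $T+1$. By induction and concentration on the sphere, all queries have this property with probability tending to 1 as $n\to\infty$. Then $f(\hat x)\ge-(T+2)\rho$, whereas $f_*\le-(T+1)^{-1/2}$. Letting $\rho\to0$ gives $\varepsilon\ge(T+1)^{-1/2}$, which is (a). $\square$

**Example 3 (linear functions).** Let $Q$ be the unit ball in dimension $n=16(V+1)$, and let $f(x)=2\varepsilon\langle\theta,x\rangle$, with $\theta$ uniform on the unit sphere.

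First consider a reference experiment in which the values are correct but the answers to subgradient requests are independent of $\theta$. Orthonormalize the $V$ value queries and the output, in order. By rotational invariance, the coordinates of $\theta$ in this system are distributed as its first coordinates in a fixed basis. Hence
$$\mathbb E\langle\theta,\hat x\rangle^2\le\frac{V+1}n=\frac1{16}.$$
With probability at least $3/4$ we have $|\langle\theta,\hat x\rangle|<1/2$, and then the error exceeds $\varepsilon$.

For (b), let the true oracle return $s/\sqrt n$, where the $s_j$ are independent signs with means $\mu_j=2\varepsilon\sqrt n\,\theta_j\in[-\frac12,\frac12]$. In the reference experiment use unbiased signs. The relative entropy of a reference answer with respect to a true one is
$$-\tfrac12\sum_j\ln(1-\mu_j^2)\le4\varepsilon^2n .$$
The chain rule and the data processing inequality, applied to the event of failure, give
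$$4\varepsilon^2nN\ge\tfrac34\ln(1/\sigma)-\ln2\ge\tfrac12\ln(1/\sigma).$$
This is (b).

For (c), let the true oracle return $\theta/(2\varepsilon)$ with probability $4\varepsilon^2$, and $0$ otherwise. It is unbiased and has second moment 1. With probability at least $e^{-8\varepsilon^2N}$, independently of $\theta$, all its answers are zero. Therefore $\sigma\ge\frac34e^{-8\varepsilon^2N}$, which gives (c). $\square$

**Example 4 (maximum of random linear functions).** We prove (d). Similar functions are used in [15, 16] for methods that see only values, and the product structure of the posterior appears in [16]. Here we also allow stochastic subgradients, and we need a large deviation estimate.

Let $k$ be large, $d=k^2$ and $T=\lfloor k^3/\ln k\rfloor$. Let $U$ be a $d\times k$ matrix with rows $u_i$, whose entries are independent standard normal variables conditioned to lie in $[-1,1]$. There is an absolute constant $C_1$ such that $\|U\|\le C_1k$ with probability at least $1-2e^{-d}$ [17, Theorem 4.4.5]. On the set
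$$Q=\{(z,w)\in\mathbb R^d\times\mathbb R^k:\ \|z\|\le C_1,\ \|w\|\le1\}$$
define
$$f(z,w)=\max_{i\le d}\Big(z_i-\frac1d\sum_lz_l+\frac1k\langle u_i,w\rangle\Big).$$
The oracle takes the smallest maximizing index $i$. It returns the $z$-gradient of that term exactly, and returns $s/\sqrt k$ for the $w$-gradient, where the $s_j$ are independent signs with means $u_{ij}/\sqrt k$. Conditions 1 and 2 hold, and $M$ and $R$ are absolute constants.

The maximum is at least the mean, so $f(z,w)\ge k^{-3}\sum_i\langle u_i,w\rangle$. For a unit vector $v$, equality holds at the point $(Uv/k,-v)$. Consequently, if $\|U\|\le C_1k$, the output $(\hat z,\hat w)$ satisfies
$$f(\hat z,\hat w)-f_*\ge k^{-3}\sum_i\langle u_i,v+\hat w\rangle\qquad\text{for every unit }v.\tag{16}$$

Fix the random choices of a method that makes at most $T$ calls. Let every call reveal the index, the value and the signs, in this order. The index restricts $U$ to a convex set, the value imposes a linear equation, and the signs multiply the density by a log-concave factor. So at every stage the posterior of $U$ lives on an affine subspace, of some dimension $\nu\ge k^3-T\ge k^3/2$. Its density there is $e^{-\|U\|_F^2/2}$ times a log-concave function. By the Brascamp–Lieb inequality [18], every linear functional of norm 1 has posterior variance at most 1.

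Let $H$ be the differential entropy of the posterior on this subspace, and put
$$\Delta=\frac\nu2\ln(2\pi e)-H\ge0,$$
where $\pi$ now has its usual meaning. Initially $\Delta\le k^3$. The three parts of an answer affect $\Delta$ as follows.

- The index increases its expectation by at most $\ln d$.
- The value does not increase its expectation. Either the value is already determined, or it reveals one orthonormal coordinate on the subspace. In the second case $\nu$ drops by 1, and $H$ drops on average by the entropy of that coordinate, which is at most $\frac12\ln(2\pi e)$.
- The signs increase its expectation by their mutual information with $U$. This is at most their expected relative entropy with respect to unbiased signs, hence at most $\mathbb E\sum_ju_{ij}^2/k\le1$.

Thus at the end $\mathbb E\Delta\le4k^3$. Also $\mathbb E\|\sum_iu_i\|^2\le k^3$. By Markov's inequality, with probability at least $1/2$ we have $\Delta\le16k^3$ and the posterior mean of $\sum_iu_i$ has norm at most $2k^{3/2}$. Fix such a history.

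The Gaussian distribution maximizes entropy for a given covariance. So the trace of the posterior covariance is at least $\nu e^{-2\Delta/\nu}\ge ck^3$, with an absolute $c>0$. Hence there is a unit $v\in\mathbb R^k$ with
$$\sum_i\operatorname{Var}\langle u_i,v\rangle\ge cd .$$
By the parallelogram law, we can choose the sign of $v$ so that the same bound holds for the variables $X_i=\langle u_i,v+\hat w\rangle$.

Once the indices and values are both known, every restriction on $U$ involves a single row. Therefore the $X_i$ are independent under the posterior. They are log-concave, and each has variance at most 4.

Put $q=\lceil k\ln^2k\rceil$. For large $k$ we can split the $X_i$ into $q$ groups, each of total variance at least $cd/(2q)$. The sum in each group is log-concave. A log-concave variable of variance 1 exceeds its mean with probability at least $1/e$ and has density at most 1 [19]. Hence each group sum exceeds its mean by a tenth of its standard deviation with probability at least $1/e-1/10>1/4$. If this happens in all groups, then
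$$\sum_iX_i\ge\frac1{10}\sqrt{\frac{cdq}2}-4k^{3/2}>c'k^{3/2}\ln k$$
for an absolute $c'>0$ and large $k$.

By (16), the error exceeds $\varepsilon=c'k^{-3/2}\ln k$ with probability at least
$$\tfrac12\,4^{-q}-2e^{-d}>5^{-q}=:\sigma .$$
So for these $\varepsilon$ and $\sigma$, more than $T$ calls are necessary. But if $a<3$, then
$$K^2+\ln^a(2/\sigma)=O\big(k^3/\ln^2k+k^a\ln^{2a}k\big)=o(T).$$
This proves (d). $\square$

The best exponent $a$ in a bound $N+V=O(K^2+\ln^a(2/\sigma))$ with $V$ independent of $\varepsilon$ therefore lies between 3 and 15. We have not determined it.

## References

1. Anikin A.S., Gasnikov A.V., Gornov A.Yu. Randomization and sparsity in huge-scale optimization on the example of mirror descent. arXiv preprint, February 2016 (in Russian).
2. Nemirovski A.S., Yudin D.B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
3. Nemirovski A., Juditsky A., Lan G., Shapiro A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19 (2009).
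4. Gorbunov E., Danilova M., Shibaev I., Dvurechensky P., Gasnikov A. High-probability complexity bounds for non-smooth stochastic convex optimization with heavy-tailed noise. *J. Optim. Theory Appl.* (2024).
5. Das A., Nagaraj D., Pal S., Suggala A., Varshney P. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. *NeurIPS*, 2024.
6. van Parys B.P.G. A stochastic subgradient method with optimal failure exponent. arXiv:2609.37425.
7. Grossman O., Moshkovitz D. Amplification and derandomization without slowdown. arXiv:1509.08123.
8. Meyer R.A., Musco C., Musco C., Woodruff D.P. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
9. Awerbuch B., Kleinberg R. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74 (2008).
10. Nesterov Yu., Shikhman V. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.* 165 (2015).
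11. Cutkosky A. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
12. Gupal A.M. A method for the minimization of almost-differentiable functions. *Cybernetics* 13 (1977).
13. van Erven T., Koolen W.M. MetaGrad: multiple learning rates in online learning. *NeurIPS*, 2016.
14. Drori Y., Teboulle M. An optimal variant of Kelley's cutting-plane method. *Math. Program.* 160 (2016).
15. Kerger P. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.
16. Zhang H., Zhang C., Qi Z., Lin Z. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
17. Vershynin R. *High-Dimensional Probability.* Cambridge University Press, 2018.
18. Brascamp H.J., Lieb E.H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).
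19. Lovász L., Vempala S. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).
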